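# How Much Non-Triangular Uncertainty Can Feedback Tolerate? Two-Sided Limits and the Price of Modularity in Networks of Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how much non-triangular uncertainty feedback can overcome in a network of integrator chains, up to constants that depend only on the largest chain length $n$. Three settings are treated. (1) The uncertainty is bounded entrywise by $\Gamma|x|$, where $\Gamma$ is any nonnegative matrix acting on all states and inputs. Let $\varrho(\Gamma)$ be a spectral radius of $\Gamma$ taken over log-convex weights. A modular static linear state feedback is exponentially stabilizing if $n(3n+1)2^{n-3}\varrho(\Gamma)<1$, and no causal controller is stabilizing if $\varrho(\Gamma)\ge 2(n+1)$. (2) For convex monotone uncertainty bounds with persistent disturbances, the same weights characterize the state and input limits that state feedback can guarantee. (3) For continuous monotone bounds that act on past peak values, again with persistent disturbances, the characterization extends to a noisy position sensor combined with any further sensors. In each setting, modular linear control tolerates a fixed fraction of what the best centralized, nonlinear, or adaptive controller tolerates. This fraction is independent of the number of chains and of the coupling pattern. Electrified manipulators have $n=3$, and the loss under state feedback is then a factor of at most $240$.

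**Note to Practitioners**—Multi-joint machines are usually controlled by one cascade of position, velocity, and current loops per joint. When no tuning meets the specification, it is unclear whether a more elaborate controller would succeed. For uncertainty known only through magnitude bounds of the above types, this paper gives a test with two thresholds. Passing the stricter one yields the cascade gains. Failing the looser one proves that no controller can meet the specification, so the hardware or the model must improve. The gap between the thresholds is sizeable and has not been optimized, but it does not grow when joints are added.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $x$, $\bar x(t)$ | Vector of all states and inputs; its entrywise peak magnitude on $[0,t]$ |
| $F$, $\phi$ | Uncertainty and its envelope |
| $N$, $W$ | Sensor noise bounds; required bounds on $x$ |
| $\mathcal C$ | Cone of log-convex weights |
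| $w_+$ | Shifted weights, $(w_+)_{k,i}=w_{k,i+1}$ |
| $C_n$, $E_n$ | $n(3n+1)2^{n-3}$ and $(n+1)(n+2)4^n$ |

Inequalities, absolute values, and quotients of vectors are entrywise, and $\max v$ is the largest entry of $v$.

## I. Introduction

### A. Background Context

In a fully electrified heavy-duty robotic manipulator (HDRM), each joint is driven by an electromechanical linear actuator (EMLA) with a permanent magnet synchronous motor. Shahna, Bahari, and Mattila [1] point out that the modeling errors of such a joint are non-triangular: an error in one equation can depend on states that lie closer to the input. They extend the modular design of [2] to this setting and add an observer for noisy position measurements.

The analysis in [1] assumes at the outset that the uncertainties are bounded. It therefore leaves three questions open. How large may a state-dependent non-triangular uncertainty be? Which sensors are needed to overcome it? How much robustness is lost by insisting on modularity?

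### B. Literature Review and Control Challenges

*1) Size of the Uncertainty:* Sufficient conditions have been obtained by backstepping [3], [4], by scaling with one bandwidth [5], and by scaling with non-successive powers of a gain [6]. These conditions do not say how far they are from necessary. Wei [7] characterized the single-input patterns that are quadratically stabilizable by linear control for all magnitudes, and [8] gave a multi-input sufficient condition. Pattern conditions do not determine the tolerable magnitude when the pattern is unfavorable.

*2) Arbitrary Controllers:* Nonlinear feedback can outperform linear feedback under time-varying uncertainty [9], so a true limit must cover every causal law. Xie and Guo [10] found such a limit for first-order discrete-time plants. Network and vector versions appear in [11] and [12]. The network threshold in [11] concerns the worst graph of a given norm. These models have no uncertainty at intermediate stages of a chain.

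*3) Instantaneous Bounds:* For a given linear loop, a spectral radius condition is necessary and sufficient against structured perturbations with memory [13]. Such perturbations can store a signal and release it later. An uncertainty bounded by the present value of $x$ cannot do so, and a centralized controller might time its actions to evade it.

*4) Sensor Inaccuracies:* The best accuracy of differentiation under bounded noise follows from Kolmogorov's inequalities [14], [15], and high-gain observers attain its order [16]. In closed loop, the uncertainty that limits estimation also depends on the performance being sought.

### C. Paper Contributions and Organization

The contributions are as follows.

- For every matrix $\Gamma\ge0$, Theorem 1 determines the best stabilizability margin over all causal controllers, up to a factor depending only on $n$. Modular static linear state feedback attains this margin within that factor.
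- Theorem 2 gives the corresponding result for state and input limits, under convex instantaneous bounds with persistent disturbances.
- Theorem 3 treats noisy and missing sensors, under monotone bounds with memory and persistent disturbances. Counterexamples show that the converses need convexity in Theorem 2 and memory in Theorem 3.

The sufficient conditions use standard scaling and small-gain reasoning, as in [5], [6], and [13]. The main novelty is in the matching converses. For instantaneous bounds, they rest on one hysteretic plant that defeats every input signal. This plant is built from a convex duality certificate and analyzed with a function of Chetaev type [17].

Section II sets up the model. Section III presents the observer, the controller, and the theorems. Section IV applies them to EMLA-driven HDRMs. The appendices contain the technical proofs.

## II. System Modeling

### A. EMLA Dynamics as a Network of Chains

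Following [1], a joint with position $x_L$, currents $i_q,i_d$, and voltages $u_q,u_d$ obeys

$$
\begin{aligned}
A_{eq}\ddot x_L&=\tfrac32 n_p\big(\Phi+(L_d-L_q)i_d\big)i_q-B_{eq}\dot x_L-C_{eq}x_L-D_{eq}F_L,\\
L_q\,di_q/dt&=u_q-R_si_q-\omega_e(L_di_d+\Phi),\\
L_d\,di_d/dt&=u_d-R_si_d+\omega_eL_qi_q .
\end{aligned}\tag{1}
$$

Here $\omega_e$ is proportional to $\dot x_L$, and the load $F_L$ couples the joints. Subtract a reference motion and its feedforward voltages, rescale the currents and voltages, and collect all remaining terms in $F$. Each joint becomes a chain of length three (position, velocity, $q$-current) and a chain of length one ($d$-current).

This motivates the study of any finite network

$$
\dot x_{k,i}=x_{k,i+1}+F_{k,i},\qquad 1\le i\le n_k\le n,\qquad x_{k,n_k+1}=u_k. \tag{2}
$$

The vector $x$ includes the inputs. The measurements are

$$
y_{k,j}=x_{k,j}+\nu_{k,j},\qquad |\nu_{k,j}|\le N_{k,j}\in[0,\infty]. \tag{3}
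$$

A missing sensor has $N_{k,j}=\infty$. Inputs are known, so $N_{k,n_k+1}=0$. When a single chain is discussed, the index $k$ is dropped and $n$ denotes its length. All constants below increase with $n$.

### B. Uncertainty Classes and Controllers

**Assumption 1** The envelope $\phi$ is continuous, nonnegative, and nondecreasing on the nonnegative orthant.

**Definition 1** The *instantaneous class* and the *memory class* of $\phi$ are given, respectively, by

$$
|F(t)|\le\phi(|x(t)|)\qquad\text{and}\qquad |F(t)|\le\phi(\bar x(t)). \tag{4}
$$

Every entry of $\phi$ may depend on every state and input. The memory class contains the instantaneous class and also admits arbitrary delays. The condition $\phi(0)>0$ means that each equation carries a persistent disturbance.

A *controller* is any causal map from measurements to locally bounded measurable inputs. A *run* is a closed-loop solution $(x,F,\nu)$ that satisfies (2), (3), and the chosen bound in (4).

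**Assumption 2** Every run on a compact interval, including $[0,0]$, can be continued for as long as $x$ stays bounded if, from then on, $\nu=0$ and $F$ is an admissible locally Lipschitz function of $x$.

This assumption excludes controllers that succeed only because the loop has no solution.

**Definition 2** A controller *stabilizes* a class if every run is bounded and its states tend to zero. It *achieves* a finite vector $W>0$ if every run from the zero state satisfies $|x(t)|\le W$ at all times.

### C. Log-Convex Weights

Define

$$
\mathcal C=\{w\ge0:\ w_{k,j}\le\sqrt{w_{k,j-1}w_{k,j+1}}\ \text{ for }2\le j\le n_k\}.
$$

This is a closed convex cone, because the geometric mean is concave. A positive $w$ lies in $\mathcal C$ exactly when the ratios $\omega_i=w_{i+1}/w_i$ are nondecreasing along each chain. These ratios will be the loop bandwidths.

**Definition 3** The *log-convex spectral radius* of $\Gamma\ge0$ is

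$$
\varrho(\Gamma)=\inf_{w\in\mathcal C,\ w>0}\ \max\frac{\Gamma w}{w_+}. \tag{5}
$$

Problem (5) is a geometric program, and so it is convex in the variables $\log w$.

**Remark 1** Take one chain with $n=3$, $|F_1|\le\beta|x_1|+\gamma|u|$, $F_2=0$, and $|F_3|\le\alpha|x_3|$, with positive coefficients. A value $\theta$ in (5) requires

$$
\omega_2\ge\omega_1\ge\beta/\theta,\qquad \omega_3\ge\max(\alpha,\beta)/\theta,\qquad \gamma\omega_2\omega_3\le\theta .
$$

Thus $\varrho\ge(\gamma\beta\max(\alpha,\beta))^{1/3}$, and taking equalities shows that $\varrho$ is at most twice this value. A single bandwidth gives at least $(\gamma\max(\alpha,\beta)^2)^{1/3}$, which can be larger by any factor.

## III. Observer-Based Modular Control and the Limits of Feedback

### A. Local State Observer

Consider one chain with $|F|\le f$. To estimate $x_j$, choose indices $1\le a\le j<b\le n+1$ and a bandwidth $\omega>0$. With $p=b-a$, run

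$$
\dot z_l=z_{l+1}+\binom pl\omega^l(y_a-z_1),\quad 1\le l\le p,\qquad z_{p+1}=y_b, \tag{6}
$$

from zero, and set $\hat x_j=z_{j-a+1}$. Each state has its own observer. Define

$$
r_j(a,b,\omega)=\max\Big\{N_a\omega^{j-a},\ N_b\omega^{j-b},\ \max_{a\le i<b}f_i\,\omega^{j-i-1}\Big\}. \tag{7}
$$

The *resolution* of $x_j$ is $R_j(f,N)=\inf_{a,b,\omega}r_j(a,b,\omega)$, with $R_{n+1}=0$. It is nondecreasing in $(f,N)$ and homogeneous of degree one.

**Lemma 1** From zero initial conditions, $|x_j-\hat x_j|\le(n+2)2^n\,r_j(a,b,\omega)$ for as long as $|F|\le f$.

The proof is in Appendix A.

### B. Subsystem-Based Control

Given a positive $w\in\mathcal C$, define on each chain

$$
\pi(s)=\prod_{i=1}^n(s+\omega_i)=\sum_{q=1}^{n+1}\kappa_qs^{q-1},\qquad u=-\sum_{q=1}^n\kappa_q\hat x_q. \tag{8}
$$

Under state feedback, $\hat x=x$. With $\beta_i=\kappa_i/\kappa_{i+1}$, this law is the cascade

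$$
P_1=\hat x_1,\qquad P_{i+1}=\hat x_{i+1}+\beta_iP_i,\qquad u=-\beta_nP_n. \tag{9}
$$

It is modular: each chain uses only its own sensors and its own weights. The weights are computed offline from the envelope of the whole network.

**Lemma 2** Let $e=x-\hat x$, and let $\|\cdot\|$ be the supremum norm on $[0,T]$. From zero initial conditions, for $1\le j\le n+1$,

$$
\frac{\|x_j\|}{w_j}\le C_n\max_i\frac{\|F_i\|}{w_{i+1}}+(n+1)2^n\max_{q\le n}\frac{\|e_q\|}{w_q}. \tag{10}
$$

The transfer functions from $F$ to $x$ are stable and strictly proper.

The proof is in Appendix A.

### C. Stability Analysis and Converse Theorems

A *relay plant* has the form $F_{k,i}=\sigma_{k,i}\phi_{k,i}(|x|)$, where the factors $\sigma_{k,i}\in\{0,\pm1\}$ are set by hysteresis relays acting on linear forms of the states. It belongs to the instantaneous class. The next lemma, proved in Appendix B, turns a dual certificate into such a plant.

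**Lemma 3** Let the entries of $\phi$ be convex, and let $\lambda,c\ge0$ satisfy

$$
2(n+1)\,\lambda^\top w_+\le c^\top w\qquad\text{for all }w\in\mathcal C. \tag{11}
$$

Then there are finitely many linear forms $S_r$ of the states, not all zero if $\lambda\neq0$, with the following property. For every $\eta>0$ there is a relay plant such that, for every initial state and every input,

$$
\sum_r|S_r(t)|\ \ge\ \sum_r|S_r(0)|-\eta+\int_0^t\Big(\lambda^\top\phi(|x|)-c^\top|x|\Big)d\tau \tag{12}
$$

while the solution exists.

**Theorem 1** Let $\Gamma\ge0$, and consider the instantaneous class.

(a) If $C_n\varrho(\Gamma)<1$, there are a positive $w\in\mathcal C$ and constants $M,\alpha>0$ with the following property. Under the state feedback (8), for every $D\ge0$, every run with $|F|\le D+\Gamma|x|$ satisfies

$$
\max\frac{|x(t)|}{w}\le Me^{-\alpha t}\max\frac{|x(0)|}{w}+M\max\frac{D}{w_+}. \tag{13}
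$$

(b) If $\varrho(\Gamma)\ge2(n+1)$, then for every initial state outside a proper subspace there is a relay plant with $|F|\le\Gamma|x|$ whose states cannot be driven to zero by any input.

(c) Let $\mu_{\rm any}$ be the supremum of all $\mu$ for which some controller stabilizes the class $|F|\le\mu\Gamma|x|$. Let $\mu_{\rm mod}$ be the same supremum over the state feedbacks (8). Then, with $1/0=\infty$,

$$
\frac1{C_n\,\varrho(\Gamma)}\le\mu_{\rm mod}\le\mu_{\rm any}\le\frac{2(n+1)}{\varrho(\Gamma)}. \tag{14}
$$

**Proof** (a) Choose a positive $w\in\mathcal C$ and $\theta<1$ with $C_n\Gamma w\le\theta w_+$. Put $v(t)=\max(|x(t)|/w)$ and $d=\max(D/w_+)$. Then $|F|\le dw_++v\,\Gamma w$.

Let $T_{ji}$ be the impulse response from $F_i$ to $x_j$ within a chain, and put $h_j=\sum_i|T_{ji}|(\Gamma w)_i/w_j$. Lemma 2 gives $\int_0^\infty h_j\le\theta$. For small $\alpha>0$, therefore, $\int_0^\infty e^{\alpha t}h_j\le\theta'<1$ for all $j$, and the free response decays at rate $\alpha$. Hence

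$$
\frac{|x_j(t)|}{w_j}\le M_0e^{-\alpha t}v(0)+C_nd+\int_0^th_j(t-\tau)v(\tau)\,d\tau .
$$

Let $v_\infty=C_nd/(1-\theta)$ and $Q(t)=\sup_{\tau\le t}e^{\alpha\tau}\max\{v(\tau)-v_\infty,0\}$. Since $C_nd+\theta v_\infty=v_\infty$, the last inequality gives $Q\le M_0v(0)+\theta'Q$. This proves (13).

(b) No $w\in\mathcal C$ satisfies $\Gamma w<2(n+1)w_+$. Otherwise a small positive perturbation of $w$ would give $\varrho(\Gamma)<2(n+1)$. The convex cone $\{\Gamma w-2(n+1)w_+:w\in\mathcal C\}$ thus misses the open negative orthant.

Separating these sets gives a nonzero $\lambda\ge0$ for which (11) holds with $c=\Gamma^\top\lambda$. For this $c$, the integrand in (12) vanishes. If some $S_r(0)\ne0$, take $\eta=\frac12\sum_r|S_r(0)|$. Then $\sum_r|S_r(t)|\ge\eta$ for all $t$ and every input.

(c) Apply (a) and (b) to $\mu\Gamma$, using $\varrho(\mu\Gamma)=\mu\varrho(\Gamma)$. ∎

**Remark 2** The plant in (b) does not depend on the controller, so identifying it would not help. Along any run, it agrees with the memoryless function $\operatorname{diag}(\sigma(t))\Gamma|x|$, which is piecewise constant in $t$ and Lipschitz in $x$.

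**Theorem 2** Let $\phi$ have convex entries with $\phi(0)>0$, let $W>0$, and consider the instantaneous class.

(a) If a positive $w\in\mathcal C$ satisfies $w\le W$ and $C_n\phi(w)<w_+$, then the state feedback (8) achieves $W$.

(b) Suppose that no $w\in\mathcal C$ satisfies

$$
w\le W,\qquad \phi(w)\le2(n+1)w_+. \tag{15}
$$

Then there is a relay plant for which no initial state and no input give $\limsup_{t\to\infty}|x(t)|\le W$.

(c) If some controller achieves $W$ for the envelope $\mu\phi$, where $\mu>2(n+1)C_n$, then a state feedback (8) achieves the same $W$ for $\phi$.

**Proof** (a) Suppose that $\max(|x|/w)$ first reaches $1$ at time $T$. Then $|F|\le\phi(w)$ on $[0,T]$. Lemma 2 gives $\max(|x(T)|/w)<1$, a contradiction.

(b) Consider the sets

$$
\begin{aligned}
\mathcal A&=\{(f,\xi):0\le\xi\le W,\ \phi(\xi)\le f\le\phi(W)\},\\
\mathcal B&=\{(f,\xi):\text{some }w\in\mathcal C\text{ has }w\le\xi\text{ and }f\le2(n+1)w_+\}.
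\end{aligned}
$$

The set $\mathcal A$ is compact and convex. The set $\mathcal B$ is a convex cone, and it is closed because $0\le w\le\xi$. By monotonicity of $\phi$, a common point would solve (15), so the sets are disjoint.

Strict separation gives $\lambda$, $c$, and $\delta>0$ such that $\lambda^\top f-c^\top\xi$ is at least $\delta$ on $\mathcal A$ and at most $0$ on $\mathcal B$. The cone $\mathcal B$ is preserved when $f$ decreases or $\xi$ increases, so $\lambda,c\ge0$. It contains $(2(n+1)w_+,w)$ for every $w\in\mathcal C$, so (11) holds.

Take the plant of Lemma 3 with $\eta=1$. If $\limsup|x|\le W$, then by continuity the integrand in (12) eventually exceeds $\delta/2$. The states are then unbounded, a contradiction.

(c) By (b), some $w\in\mathcal C$ has $w\le W$ and $\mu\phi(w)\le2(n+1)w_+$. Since $\phi>0$, this gives $C_n\phi(w)<w_+$. Move $w$ slightly toward the constant vector whose entries equal $\min W$. The result is positive and satisfies the hypotheses of (a). ∎

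**Remark 3** Theorem 2 extends to unknown gains, $\dot x_i=A_i(t)x_{i+1}+F_i$ with $1\le A_i\le\bar A$, if (9) is retuned and $C_n$ is replaced by a constant depending on $n$ and $\bar A$. Part (b) is unchanged, since $A_i\equiv1$ is allowed.

For (a), set $\beta_i=(16\bar A)^i\omega_i$ and $P_{n+1}=0$. Define $p_j$ by $p_{i+1}=\beta_ip_i/2$ and $p_{n+1}=w_{n+1}/3$. Then $p_j/w_j$ lies between a positive constant $c(n,\bar A)$ and $1/3$. In the box $|P|\le p$ we have $|x|\le3p\le w$. Suppose $\phi_i(w)\le p_{i+1}/4$. Induction on $i$ in

$$
\dot P_i=A_i(P_{i+1}-\beta_iP_i)+F_i+\beta_{i-1}\dot P_{i-1},\qquad P_0=0,
$$

gives $|\beta_{i-1}\dot P_{i-1}|\le\beta_ip_i/4$ and $|\dot P_i|\le2\bar A\beta_ip_i$. On the face $P_i=\pm p_i$, it follows that $\pm\dot P_i\le-\beta_ip_i/8$. A run from zero therefore never reaches a face.

**Theorem 3** Let $\phi(0)>0$, $W>0$, and $0<N_{k,1}<\infty$ for every chain. The other sensors are arbitrary, and $\phi$ need not be convex. Consider the memory class.

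(a) If a positive $w\in\mathcal C$ satisfies $w\le W$ and

$$
C_n\max\frac{\phi(w)}{w_+}+E_n\max\frac{R(\phi(w),N)}{w}<1, \tag{16}
$$

then (8), with suitable observers (6), achieves $W$.

(b) If some controller achieves $W$, then a positive $w\in\mathcal C$ satisfies

$$
w\le W,\qquad\phi(w)\le2w_+,\qquad R(\phi(w),N)\le2w. \tag{17}
$$

(c) If some controller achieves $W$ for $(\mu\phi,\mu N)$, where $\mu>2(C_n+E_n)$, then a modular controller (6), (8) achieves $W$ for $(\phi,N)$.

**Proof** (a) Put $f=\phi(w)$. Choose each observer so that (16) remains true with $r_j$ in place of $R_j$. The vector $x$ is continuous, since $u$ depends only on observer states. Until $\max(|x|/w)$ first reaches $1$, we have $|F|\le f$. Lemmas 1 and 2 then keep this maximum strictly below $1$, so it never reaches $1$.

(b) See Appendix C.

(c) By (b) and homogeneity of $R$, some positive $w\in\mathcal C$ with $w\le W$ makes both maxima in (16) at most $2/\mu$. Apply (a). ∎

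**Remark 4** Convexity cannot be dropped from Theorem 2(b). Take two single integrators with $\phi_k=1+\gamma|u_1||u_2|$. Activate the inputs on alternate unit intervals, holding each at the negative of its state at the start of its interval. Then $u_1u_2\equiv0$, and all states and inputs stay within $2$ for every $\gamma$. Yet (15) forces both input weights to be at least $1/4$, and so it fails for large $\gamma$.

**Remark 5** Memory cannot be dropped from Theorem 3(b). Let the first chain have length three, only a position sensor, and envelope $(1+\gamma|u_2|,1,1)$ with $\gamma\ge1$. Let the second be a single integrator with envelope $1$. Both sensors have noise bound $1$.

Operate $u_2$ on alternate intervals as in Remark 4, using its measurement, so that $|u_2|\le4$. During each pause, three position samples and the known input determine $x_2$ and $x_3$ within an absolute constant. Since $F_1$ does not enter these states, prediction keeps their errors bounded until the next pause ends. With $\hat x_1=y_1$, Lemma 2 bounds the first chain by an absolute multiple of $(\gamma^2,\gamma,1,1)$. However, (17) would force $2W_3\ge R_3\ge\sqrt{f_1f_3}\ge\sqrt{\gamma/2}$, where $f=\phi(w)$.

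## IV. Application to EMLA-Driven HDRMs

### A. Price of Modularity

An HDRM with $n_a$ joints has $2n_a$ chains and $n=3$. Since $C_3=30$, Theorem 1 gives

$$
\mu_{\rm any}\le240\,\mu_{\rm mod}
$$

for every $n_a$ and every $\Gamma$.

The radius can sometimes be read off directly. Suppose that the position equations are exact, and that the other equations have arbitrary linear bounds in all the states but not in the inputs. Let $B_{kl}$ be the coefficient of the scaled $q$-current of joint $l$ in the velocity equation of joint $k$. Then $\varrho(\Gamma)$ equals the ordinary spectral radius $\rho(B)$.

Indeed, $\Gamma w\le\theta w_+$ implies $Bv\le\theta v$ for the positive vector $v$ of $q$-current weights, so $\theta\ge\rho(B)$. Conversely, choose $v>0$ with $Bv\le(\rho(B)+\epsilon)v$. Use weights $v_k\omega^j$ on the long chains and $(1,\omega^4)$ on the short chains, and let $\omega\to\infty$. In this class, only the uncertain coupling from $q$-currents to accelerations limits stabilizability.

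### B. Best Attainable Position Accuracy

Consider one chain of length three with envelope

$$
\phi=(D_1+\gamma|x_3|,\ D_2,\ D_3),\qquad D_i>0,\quad\gamma\ge0.
$$

The non-triangular term can represent torque-dependent slip in the transmission. Suppose that $0<N_1<\infty$, that $N_3\le D_2$, and that $N_2\in[0,\infty]$ is arbitrary. Let $\varepsilon^*$ be the infimum of $W_1$ over all achievable $W$ whose input limit is $W_4=U$.

**Corollary 1** There is an absolute constant $L$ such that, if $U\ge LD_3$, then in either uncertainty class $\varepsilon^*$ is within absolute constant factors of

$$
\varepsilon_0=N_1+\gamma D_1+\gamma^2D_2+\frac{D_1^{3/2}}{U^{1/2}}+\frac{D_2^3}{U^2}. \tag{18}
$$

The upper bound is attained by (6), (8) without a velocity sensor.

**Proof** If $W$ is achieved, Theorem 2(b) gives $w\in\mathcal C$ with $w\le W$, $D_1+\gamma w_3\le8w_2$, and $D_2\le8w_3$. Log-convexity gives

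$$
w_1\ge\max\{w_2^2/w_3,\ w_2^{3/2}U^{-1/2},\ w_3^3U^{-2}\}.
$$

This yields the last four terms of (18). Theorem 3(b), applied to the constant envelope $D$, gives $N_1\le2W_1$.

For the upper bound, put

$$
v_1=\varepsilon_0,\qquad v_3=\max\{D_2,D_1^2/\varepsilon_0\},\qquad v_2=\sqrt{v_1v_3},\qquad v_4=U.
$$

By (18), $v_3^3\le v_1U^2$ and $\gamma^2v_3\le v_1$. Hence $v\in\mathcal C$ and $\max\{D_1,\gamma v_3\}\le v_2$.

Take $w=(L^5v_1,L^3v_2,Lv_3,v_4)\in\mathcal C$, with $L>C_3+E_3$. Then $\phi(w)\le(2Lv_2,\,v_3,\,v_4/L)$. Taking $a=j$, $b=4$, and $\omega\to\infty$ in (7) gives $R_1\le v_1$ and $R_3\le v_3$. Taking $(a,b,\omega)=(1,3,v_2/v_1)$ gives $R_2\le2Lv_2$. Both maxima in (16) are therefore at most $1/L$, and Theorem 3(a) applies. ∎

Under these assumptions, a velocity sensor improves the guaranteed accuracy by at most a constant factor. The non-triangular term imposes a floor of order $\gamma D_1+\gamma^2D_2$ that neither more voltage nor better sensors can remove. The constants in this proof are large, so (18) should be read as a scaling law.

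## V. Conclusion

This paper has bounded from both sides the non-triangular uncertainty that feedback can overcome in networks of integrator chains. Up to factors depending only on the chain length, the findings are as follows.

- Under linear instantaneous bounds, the best stabilizability margin is the reciprocal of the log-convex spectral radius.
- With persistent disturbances, log-convex weights characterize the achievable state and input limits. This holds under state feedback for convex instantaneous bounds, and with noisy sensors for monotone bounds with memory.
- Modular linear control attains each of these limits, for any number of chains.

The converses concern all plants within an envelope. Further knowledge, such as signs or passivity of the couplings, may allow better performance. Two questions remain open: the true growth of $\mu_{\rm any}/\mu_{\rm mod}$ with $n$, and the case of noisy sensors with instantaneous bounds, where Remark 5 shows that a different criterion is needed.

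## Appendix A: Observer and Controller Gains

The *gain* of a stable transfer function means its induced supremum norm. If $0<\omega_0\le\omega_l$ for all $l$ in a finite set, then

$$
H(s)=\frac{\omega_0}{s+\omega_0}\prod_l\frac{s}{s+\omega_l}\quad\text{has gain at most }1. \tag{19}
$$

Indeed, $|s|\le|s+\omega_l|$ on the line $\operatorname{Re}s=-\omega_0/2$. By Parseval's identity, the impulse response $h$ satisfies $\int_0^\infty e^{\omega_0t}h^2\le\omega_0$. The Cauchy–Schwarz inequality then gives $\int_0^\infty|h|\le1$.

**Proof of Lemma 1** Use the time variable $\omega t$, and put

$$
\tilde e_l=\omega^{j-a-l+1}(x_{a+l-1}-z_l),\qquad g_l=\omega^{j-a-l}F_{a+l-1}\qquad(1\le l\le p).
$$

Put $g_0=\omega^{j-a}\nu_a$, add $-\omega^{j-b}\nu_b$ to $g_p$, and set $\tilde e_{p+1}=0$. Then $\sum_{l=0}^p\|g_l\|\le(p+2)r_j$.

With $\zeta=\tilde e_1+g_0$, the error equations are $s\tilde e_l=\tilde e_{l+1}-\binom pl\zeta+g_l$. They give

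$$
\tilde e_{l+1}=\sum_{q=0}^ls^{l-q}\Big(\binom pq\zeta-g_q\Big),\qquad (s+1)^p\zeta=\sum_{i=0}^ps^{p-i}g_i .
$$

For $0\le l<p$, the transfer function from $g_i$ to $\tilde e_{l+1}$ is therefore

$$
\pm\sum_q\binom pq\frac{s^{p+l-q-i}}{(s+1)^p}.
$$

The sum is over $0\le q\le l$ if $i>l$, and over $l<q\le p$ if $i\le l$. Every exponent lies in $[0,p-1]$. By (19), this transfer function has gain at most $2^p$. Taking $l=j-a$ proves the lemma. ∎

**Proof of Lemma 2** The coefficient $\kappa_q$ is a sum of $\binom n{q-1}$ products, each at most $\omega_q\cdots\omega_n$. Thus

$$
\kappa_q\le\binom n{q-1}\frac{w_{n+1}}{w_q}. \tag{20}
$$

For $1\le r\le n+1$, telescoping gives

$$
\prod_{l<r}\frac s{s+\omega_l}=1-\sum_{l<r}\frac{\omega_l}{s+\omega_l}\prod_{l<i<r}\frac s{s+\omega_i}.
$$

By (19), this product has gain at most $r$. Consequently,

$$
s^{r-1}/\pi(s)\ \text{ has gain at most }\ r\,w_r/w_{n+1}. \tag{21}
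$$

The control law reads $\sum_{q\le n+1}\kappa_qx_q=\sum_{q\le n}\kappa_qe_q$. Let $I_{qj}$ be the set of $i$ with $\min(q,j)\le i<\max(q,j)$. From (2),

$$
s^{q-1}x_j-s^{j-1}x_q=\operatorname{sgn}(q-j)\sum_{i\in I_{qj}}s^{q+j-i-2}F_i .
$$

Multiplying by $\kappa_q$ and summing over $q$ yields

$$
\pi x_j=s^{j-1}\sum_{q\le n}\kappa_qe_q+\sum_q\operatorname{sgn}(q-j)\,\kappa_q\sum_{i\in I_{qj}}s^{q+j-i-2}F_i. \tag{22}
$$

By (20) and (21), the first sum contributes at most the second term of (10).

In the double sum, put $r=q+j-i-1$. This index also runs through $I_{qj}$, so $r\le n$, which proves strict properness. The indices $r$ and $i+1$ lie between $q$ and $j$ and have the same sum as $q$ and $j$. Log-convexity therefore gives $w_rw_{i+1}\le w_qw_j$. The coefficient of $\max_i\|F_i\|/w_{i+1}$ in (10) is thus at most

$$
\sum_q\binom n{q-1}\sum_{r\in I_{qj}}r=\sum_q\binom n{q-1}\left|\binom q2-\binom j2\right|.
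$$

This expression is convex in $\binom j2$. Its values at $j=1$ and $j=n+1$ are $n(n+3)2^{n-3}$ and $n(3n+1)2^{n-3}$. Hence it is at most $C_n$. ∎

## Appendix B: Construction of the Relay Plant

**Proof of Lemma 3** Fix a chain. Apply (11) with $w_j=\omega^j$ on this chain and zero elsewhere. For every row $i$ and every $\omega>0$,

$$
2\lambda_i\omega^{i+1}\le\max_jc_j\omega^j. \tag{23}
$$

If $c$ vanishes on the chain, so does $\lambda$, and we set $F=0$ there. Otherwise, let $j_0<\dots<j_L$ index the vertices of the upper convex hull of the points $(j,\log c_j)$ with $c_j>0$. Letting $\omega\to0$ and $\omega\to\infty$ in (23) shows that $\lambda_i=0$ unless $j_0-1\le i<j_L$.

*Blocks.* For consecutive vertices $a<b$, choose $\omega>0$ with

$$
c_a\omega^a=c_b\omega^b=\max_jc_j\omega^j.
$$

On the block of rows $a\le i<b$, define

$$
\psi_i=\tfrac12c_a\omega^{a-i-1},\qquad S=\sum_{i=a}^{b-1}\psi_ix_i .
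$$

By (23), $\psi_i\ge\lambda_i$. Moreover, $\psi_{i-1}=\omega\psi_i$ inside the block, $\omega\psi_a=c_a/2$, and $\psi_{b-1}=c_b/2$. Therefore

$$
\dot S=\omega S-\tfrac12c_ax_a+\tfrac12c_bx_b+\sum_{i=a}^{b-1}\psi_iF_i. \tag{24}
$$

If $j_0>1$, add one more block with $a=j_0-1$, $b=j_0$, $\psi_a=c_b/2$, and $S=\psi_ax_a$. Since $c_a=0$, identity (24) holds for this block with $\omega=0$. Taking $\omega$ small in (23) gives $\psi_a\ge\lambda_a$.

Do this on every chain, and index all blocks by $r$. The blocks have disjoint rows and cover every row with $\lambda_i>0$. Each variable is an endpoint of at most two blocks.

*Relays.* Choose $\eta_0>0$ with $\eta_0\sum_r\omega_r\le\eta$. Give each block a sign $\sigma_r$, chosen initially so that $\sigma_rS_r(0)=|S_r(0)|$. Reverse $\sigma_r$ whenever $\sigma_rS_r$ reaches $-\eta_0e^{-t}$. Set $F_i=\sigma_r\phi_i(|x|)$ on the rows of block $r$, and $F_i=0$ on all other rows.

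Since $\phi$ is convex and nondecreasing, the map $x\mapsto\phi(|x|)$ is convex and hence locally Lipschitz. Between two reversals in $[0,T]$, the form $S_r$ moves by at least $2\eta_0e^{-T}$. Reversals therefore cannot accumulate while $x$ is bounded. Thus every input gives a unique solution, which continues unless it becomes unbounded. In closed loop, Assumption 2 supplies a run from each reversal to the next.

*Growth.* Let $V=\sum_r\sigma_rS_r$. At each reversal, $V$ jumps upward. Between reversals, (24) and $\sigma_rS_r\ge-\eta_0e^{-t}$ give

$$
\dot V\ge\lambda^\top\phi(|x|)-c^\top|x|-\eta e^{-t}.
$$

Integrate, and use $V(0)=\sum_r|S_r(0)|$ and $V(t)\le\sum_r|S_r(t)|$. This proves (12). ∎

## Appendix C: Converse with Noisy Sensors

**Proof of Theorem 3(b)** Over all runs from zero on compact intervals $[0,T]$, the sum of the entries of $\bar x(T)$ has a finite supremum. Fix $\eta>0$ and a run that comes within $\eta$ of it. Put

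$$
m=\bar x(T),\qquad M=m+\eta\mathbf 1,\qquad f=\phi(m)>0.
$$

Peaks never decrease. Hence every continuation of this run satisfies $|x|\le M$, and any $F$ with $|F|\le f$ is admissible after time $T$.

On each chain, let $\log v$ be the lower convex hull of $\log M$. Then $v\in\mathcal C$ and $0<v\le M$. Call $j$ a *contact* if $v_j=M_j$. The indices $1$ and $n+1$ are contacts, and $v$ is geometric between consecutive contacts.

*Step 1: $f\le2v_+$.* Let $a<b$ be consecutive contacts, and let $\omega$ be the ratio of $v$ between them. The form $S=\sum_{i=a}^{b-1}x_i/v_{i+1}$ satisfies

$$
\dot S=\omega S-\frac{x_a}{M_a}+\frac{x_b}{M_b}+\sum_{i=a}^{b-1}\frac{F_i}{v_{i+1}}.
$$

Choose a sign $\sigma$ with $\sigma S(T)\ge0$, and continue the run with $F=\sigma f$. If $\sum_{i=a}^{b-1}f_i/v_{i+1}>2$, then $\sigma S\to\infty$, which contradicts $|x|\le M$.

*Step 2: $R(f,N)\le2v$.* Fix $j\le n$ and $0<A<R_j(f,N)$. Split (7) into

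$$
\begin{aligned}
R^-(\omega)&=\min_{l\le j}\ \max\Big\{N_l\omega^{j-l},\ \max_{l\le i<j}f_i\omega^{j-i-1}\Big\},\\
R^+(\omega)&=\min_{l>j}\ \max\Big\{N_l\omega^{j-l},\ \max_{j\le i<l}f_i\omega^{j-i-1}\Big\},
\end{aligned}
$$

where an empty maximum is zero. Then $R_j=\inf_\omega\max\{R^-,R^+\}$.

The function $R^+$ is continuous. It tends to infinity as $\omega\to0$, because $f_j>0$. It tends to zero as $\omega\to\infty$, because $N_{n+1}=0$. Choose $\omega$ with $R^+(\omega)=A$. Then $R^-(\omega)>A$.

Put $\ell_l=A\omega^{l-j}$, and call row $i$ *loose* if $f_i\ge\ell_{i+1}$. The inequalities $R^\pm(\omega)\ge A$ say that, for each $l$, either $N_l\ge\ell_l$ or some row $i$ with $\min(l,j)\le i<\max(l,j)$ is loose.

Let $a-1$ be the last loose row with index less than $j$, taking $a=1$ if there is none. Let $b-1$ be the first loose row with index at least $j$. It exists because $N_{n+1}=0$. Then

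$$
N_l\ge\ell_l\quad(a\le l<b),\qquad f_{b-1}\ge\ell_b,\qquad f_{a-1}\ge\ell_a\ \text{ if }a>1. \tag{25}
$$

We now construct a motion that the sensors cannot detect. Fix $0<\theta<1$ and a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For small $\epsilon>0$, the function

$$
g(t)=\theta\ell_a\,\chi(\epsilon(t-T))\sin\omega t
$$

satisfies $|g^{(q)}|\le\ell_{a+q}$ for $0\le q\le b-a$. Define

$$
\xi_l=g^{(l-a)}\quad(a\le l<b),\qquad G_{b-1}=g^{(b-a)},\qquad G_{a-1}=-g\ \text{ if }a>1,
$$

and let all other entries of $\xi$ and $G$ be zero. Then $(\xi,G)$ solves (2) with zero input. By (25), $|G|\le f$ and $|\xi|\le N$.

Continue the fixed run after time $T$ with $F=0$ and $\nu=0$, and call the result $(x,F,\nu)$. Both triples $(x\pm\xi,\,F\pm G,\,\nu\mp\xi)$ have the same measurements and inputs as this run. They are therefore continuations as well. Thus $|x\pm\xi|\le M$, and so $|\xi|\le M$. Since $\xi_l$ is eventually a sinusoid of amplitude $\theta\ell_l$, and $\theta<1$ is arbitrary,

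$$
\ell_l\le M_l\qquad(a\le l<b). \tag{26}
$$

By (26), $\ell_l\le v_l$ at every contact in $[a,b)$, which includes $a$ when $a=1$. By (25) and Step 1, $\ell_l\le2v_l$ at $l=b$, and at $l=a$ when $a>1$. Between successive indices of these kinds, $\log(\ell_l/v_l)$ is affine in $l$. Hence $A=\ell_j\le2v_j$, which proves Step 2.

*Step 3: passage to the limit.* Let $\eta\to0$ along a sequence for which $m\to m^*$ and $v\to w$. Then $w\in\mathcal C$ and $w\le m^*\le W$.

Monotonicity and homogeneity give $R(\theta f,N)\le\theta R(f,N)$ for $\theta\ge1$, so $R$ is continuous in $f>0$. Steps 1 and 2 now give $\phi(m^*)\le2w_+$ and $R(\phi(m^*),N)\le2w$. Since $w\le m^*$, condition (17) follows.

Finally, $w$ is positive, because $2w_+\ge\phi(0)>0$ and $2w_1\ge R_1\ge N_1>0$ on each chain. ∎
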